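# Escaping Saddle Points in Decentralized Learning with Model Fragmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning (DL), nodes train a common model by averaging parameters with their peers. DivShare is a DL algorithm that cuts each model into random fragments and routes them independently, in order to cope with slow links. We ask whether fragmentation also changes *which* points training can reach, and we show that it does. With as few as two fragments, lossless messages and no injected noise, DivShare on $n$ nodes with undelayed links finds an approximate second-order stationary point in $\tilde{\mathcal O}(n^{-1}\varepsilon^{-3.5})$ rounds for small $\varepsilon$. The gradient noise may have rank one and be orthogonal to every direction of negative curvature. We only need each parameter to see some noise, and both its level and the dimension $d$ enter the bound logarithmically. To our knowledge, this rate was previously available for stochastic gradient descent only with noise that is injected or spread over all directions. We also give an instance on which DivShare needs $\tilde{\mathcal O}(n^3d)$ rounds, while every scheme that averages whole models, including all-reduce, needs at least $3^{d/2-1}$ rounds from every small initialization.

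## 1 Introduction

Decentralized learning (DL) trains a model on data held by many nodes, with no server. In each round, a node takes a stochastic gradient descent (SGD) step and averages the result with what it receives from its peers. Most DL algorithms, such as D-PSGD [15] and epidemic learning (EL) [9], exchange whole models. DivShare, due to Biswas et al. [5], splits each model into fresh random *fragments* and sends each fragment to its own random recipients.

Fragmentation has been studied for its effect on bandwidth, privacy and consensus. The known non-convex guarantees [4, 5] bound only the gradient norm, and they do not depend on the number of fragments. They therefore cannot tell whether training ends near a local minimum or near a *saddle point*.

A simple observation suggests that fragmentation matters here. Suppose that two neurons of a layer have identical incoming and outgoing weights at every node. They receive identical gradients, and averaging whole models keeps them identical forever, whatever the topology. In DivShare, the two neurons may travel in different fragments. They are then averaged over different sets of nodes, and they separate. Is this side effect strong enough to replace the noise that is usually injected to leave saddle points?

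We show that it is. The difficulty is that routing perturbs the model in a discrete and state-dependent way, and the perturbation of a given parameter can be far smaller than the gradient noise. The standard argument shows that the set of starting points that fail to escape is thin [14]. This does not suffice here, since a thin set can contain every outcome of a discrete perturbation.

**Contributions.**

1. We prove that DivShare reaches second-order stationary points at the rate $\tilde{\mathcal O}(\varepsilon^{-3.5})$, with linear speedup in $n$. We make no assumption on the noise along directions of negative curvature (Sec. 4).
2. We introduce an escape argument for discrete perturbations. It reroutes one parameter in one round, and it loses only logarithmic factors in the dimension and the noise level (Sec. 3.1 and Appendix B).
3. We prove an exponential separation from whole-model averaging. We also show that fragmentation with doubly stochastic weights can remain at a saddle point forever (Sec. 5).

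## 2 Background and preliminaries

### 2.1 First-order and second-order guarantees

Let $F$ have a $\rho$-Lipschitz Hessian. We call $x$ an *$\varepsilon$-second-order stationary point* ($\varepsilon$-SOSP) if
$$\|\nabla F(x)\|\le\varepsilon\qquad\text{and}\qquad\lambda_{\min}(\nabla^2F(x))\ge-2\sqrt{\rho\varepsilon}.$$
Up to the constant 2, this is the usual notion [11, 14]. First-order guarantees provide only the first inequality.

### 2.2 System model

As in the analysis of [5], all nodes compute in every round, and a fragment goes to each other node independently with probability $J/(n-1)$. A node forms its fragments by assigning each parameter to one of them independently, so fragments have equal sizes in expectation. To isolate the effect of fragmentation, we use one local step per round and let messages arrive without delay. All nodes start from the same arbitrary model, so the initialization provides no randomness.

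## 3 Fragmentation as a perturbation

### 3.1 The mechanism in a nutshell

A DivShare node averages the copies of a parameter that it happens to receive. The network average is therefore preserved only in expectation. When nodes disagree on a parameter, a change in the fragments that carry it moves its network average, and it moves no other parameter.

We use this to compare a run with $d$ alternative runs. The $a$th alternative differs only in the fragments that carry parameter $a$ in one round. Let $v$ be the unit direction of most negative curvature, and let $S$ be the set of parameters whose rerouting has a noticeable effect but leaves both runs near the saddle point. We prove that $\sum_{a\in S}v_a^2$ is small. All runs have the same law, so the original run escapes with constant probability.

### 3.2 Problem formulation

There are $n\ge3$ nodes. Node $i$ draws samples $\xi\sim\mathcal D_i$ and has the loss $f_i(x)=\mathbb E f_i(x,\xi)$ on $\mathbb R^d$. The objective is $F=\frac1n\sum_if_i$. Node $i$ holds the model $x_i^k$ in round $k$, starting from $x_i^0=x^0$. The matrix $X^k\in\mathbb R^{n\times d}$ has these models as rows, $X^k[a]$ is its $a$th column, and $\bar x^k$ is its average row.

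### 3.3 The DivShare algorithm

Let $m$ be the number of fragments, which is $\lceil1/\Omega\rceil$ in [5]. In round $k$, each node $j$ does the following.

1. It computes $y_j^k=x_j^k-\eta\nabla f_j(x_j^k,\xi_j^k)$.
2. It gives each parameter $a$ a uniform *label* $b_j^k(a)\in[m]$. Fragment $b$ consists of the entries of $y_j^k$ with label $b$.
3. It sends fragment $b$ to node $i\ne j$ if $Z^k_{ijb}=1$, where $Z^k_{ijb}$ is Bernoulli with mean $p=J/(n-1)$.
4. It replaces each parameter by the uniform average of its own value and the received values.

All samples, labels and Bernoulli variables are independent. With $Z^k_{iib}=1$, the update is
$$X^{k+1}[a]=W^{k,a}\,Y^k[a],\qquad W^{k,a}_{ij}=\frac{Z^k_{i,j,b_j^k(a)}}{\sum_lZ^k_{i,l,b_l^k(a)}}.\tag{1}$$

## 4 Convergence analysis

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

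**Assumption 1** (Condition on the objective). Each $f_i(\cdot,\xi)$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $F(x^0)-\inf F\le\Delta$.

**Assumption 2** (Noise and heterogeneity). For all $i$, $x$ and $\xi$, we have $\|\nabla f_i(x,\xi)-\nabla F(x)\|\le\sigma$.

**Assumption 3** (No silent parameter). There is $\gamma>0$ with the following property. For each parameter $a$, some node $i$ satisfies
$$\Pr_\xi\big(|\partial_af_i(x,\xi)-t|\ge\gamma\big)\ge\tfrac12\qquad\text{for all }x\in\mathbb R^d,\ t\in\mathbb R.$$

*Remark 1.* Assumption 3 concerns one parameter at a time and allows arbitrary correlations. The rank-one noise $\pm\gamma(1,\dots,1)$ at a single node satisfies it. The proof also works with any other positive constant in place of $1/2$.

**Theorem 1** (Second-order convergence of DivShare). *There is an absolute constant $C_0$ such that the following holds. Let $m\ge2$ and $1\le J\le n-2$. Let Assumptions 1–3 hold, and let $0<\varepsilon\le\min\{L^2/\rho,(\rho\Delta^2)^{1/3}\}$. Set*
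$$T_*=\frac{\Delta\sqrt\rho\,\sigma^2}{n\,\varepsilon^{3.5}}+\frac{\Delta L\sigma}{\varepsilon^3}+\frac{n^3\Delta(L^2+\rho\sigma)}{\sqrt\rho\,\varepsilon^{2.5}},\qquad\ell=\Big\lceil C_0\log\big(d\,T_*(1+\varepsilon/\gamma)\big)\Big\rceil,$$
$$\eta=\frac{\Delta}{\ell^{14}\varepsilon^2T_*},\qquad T=\lceil\ell^{25}T_*\rceil,\qquad B_0=\Big\lfloor\frac1{\eta\sqrt{\rho\varepsilon}}\Big\rfloor.$$
*Draw a node $i$ and a round $s\in\{0,\dots,T-1\}$ uniformly and independently. With probability at least $0.99$, the local average $\frac1{B_0}\sum_{k=s}^{s+B_0-1}x_i^k$ is an $\varepsilon$-SOSP.*

The proof is given in Appendix B.

*Remark 2.* Since $B_0\le T$, the algorithm runs for $\tilde{\mathcal O}(T_*)$ rounds. The first term of $T_*$ is the rate of Fang et al. [11] for centralized SGD, divided by $n$. It dominates once $\varepsilon$ is below a threshold that does not depend on $d$ or $\gamma$. Even a noise level that is exponentially small in $d$ costs only a polynomial factor. We have not optimized the powers of $\ell$ or the power of $n$ in the last term.

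## 5 Evaluation

Our evaluation is analytical. We describe one instance (Sec. 5.1), compare DivShare with baselines on it (Sec. 5.2), and identify the conditions of Th. 1 that cannot be dropped (Sec. 5.3).

### 5.1 Setup

The instance is a chain of saddle points, following an idea of Du et al. [10]. Fix two smooth even functions $\chi$ and $\psi$, both monotone on $[0,\infty)$. The function $\chi$ equals $t^2/2$ for $|t|\le2$ and is constant for $|t|\ge3$. The function $\psi$ equals $1$ for $|t|\le1$ and $0$ for $|t|\ge2$.

Let $d=2r$, and pair the parameters by setting $s_j(x)=x_{2j-1}-x_{2j}$. Every node has the loss
$$f_i(x,\xi)=G(s(x))+\frac{\xi}{\sqrt d}\sum_{a=1}^dx_a,\qquad G(s)=-\chi(s_1)+\sum_{j=2}^r\big(3\psi(s_{j-1})-1\big)\chi(s_j),$$
where $\xi=\pm1$ is uniform. Each variable occurs in at most two terms of $G$. Hence Assumptions 1–3 hold with absolute constants $L,\rho\ge1$, and with $\Delta=Cd$, $\sigma=1$ and $\gamma=d^{-1/2}$. We fix $\varepsilon=1/(5\rho)$.

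### 5.2 DivShare against baselines

By Th. 1, DivShare finds an $\varepsilon$-SOSP of this instance in $\tilde{\mathcal O}(n^3d)$ rounds from any $x^0$. The baselines use the update $X^{k+1}[a]=W^{k,a}Y^k[a]$ with other row-stochastic matrices, which may be random or chosen adaptively.

**Theorem 2** (Separation from baselines).

*(a) Suppose that $W^{k,2j-1}=W^{k,2j}$ for all $k$ and $j$, that $\eta\le1/4$, and that all initial parameters lie in $[-\frac12,\frac12]$. The initial models may differ. Then no convex combination of models held before round $3^{d/2-1}$ is an $\varepsilon$-SOSP.*

*(b) Suppose that all $W^{k,a}$ are doubly stochastic with $\|W^{k,a}-\frac1n\mathbf 1\mathbf 1^\top\|\le1-\beta$, that $\eta\le\beta/(2L+3\sqrt n)$, and that $x^0=0$. Then no convex combination of models held at any time is an $\varepsilon$-SOSP.*

The proof is given in Appendix C. Part (a) covers D-PSGD on any topology, EL and centralized mini-batch SGD.

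### 5.3 Sensitivity analysis

**Number of fragments.** By part (a), Th. 1 fails for $m=1$. The whole exponential gain occurs between one fragment and two.

**Choice of fragments.** Part (a) also covers a fixed partition into as many as $d/2$ fragments, provided that it keeps the pairs together. Random fragments therefore cannot be replaced by arbitrary fixed ones.

**Balanced aggregation.** By part (b), fragments can be of no help when aggregation preserves the network average exactly. In particular, Th. 1 fails for $J=n-1$. Thus it holds for every integer $J\ge1$ except all-to-all communication.

**Silent parameters.** Remove the noise from the last two parameters and start at $0$. These parameters then stay at $0$ under DivShare, and Appendix C shows that no such point is an $\varepsilon$-SOSP. So Assumption 3 cannot be dropped.

## 6 Related work

**Fragmentation in DL.** Model segments have been exchanged to use bandwidth better [13] and to tolerate stragglers [5]. Mosaic Learning [4] uses a fixed partition. It recovers the first-order rate of EL [9], which is $\mathcal O(n^{-1}\varepsilon^{-4})$ to leading order, and it studies consensus on quadratic losses. Our result, under stronger regularity assumptions, is a second-order guarantee that whole-model exchange provably lacks.

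**Injected noise.** Perturbed SGD escapes saddle points in polynomial time [12, 14]. With variance reduction and injected perturbations, a decentralized method reaches $\tilde{\mathcal O}(\varepsilon^{-3})$ [19]. The closest work in spirit is that of Bo and Wang [7], who design a stochastic quantizer whose errors remove saddle points in distributed optimization. Avdiukhin and Yaroslavtsev [2] combine compression with added noise. DivShare, in contrast, transmits exact values and adds nothing to them.

**Intrinsic noise.** Daneshmand et al. [8] assume that gradient noise has a component along negative curvature, and their bound is polynomial in its inverse size. Vlaski and Sayed [18] obtain linear speedup in DL under a condition of the same kind. Such conditions fail on our instance. Fang et al. [11] prove the rate $\tilde{\mathcal O}(\varepsilon^{-3.5})$ for *dispersive* noise. Their condition excludes all finitely supported noise when $d\ge2$, although they need a Lipschitz Hessian only for the expected loss. Without conditions of this type, Qiu et al. [16] prove asymptotic avoidance, and Beneventano [3] proves local escape for sampling without replacement. Th. 1 instead gives a global finite-time bound from every starting point.

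**Proof techniques.** We take the epoch structure and the averaged output from [11], and the comparison of coupled runs from [14]. Lem. 3(i) is essentially the mixing estimate of [9], in the tradition of [6]. We also use a discrete form of the logarithmic convexity method of Agmon and Nirenberg [1]. The new steps are Lem. 4 and Lem. 8.

## 7 Final remarks

We showed that the random routing of DivShare is enough to leave saddle points, at the rate known for SGD with dispersive noise. The mechanism combines random fragments with an aggregation rule that lets the network average fluctuate. First-order analyses count this fluctuation only as an error.

**Stragglers.** Our proof does not cover delayed messages, unequal sending rates or several local steps. We leave these extensions open.

**Sparse gradients.** Assumption 3 asks each parameter to see noise with constant probability. Embedding tables with rarely used rows violate it, and the right dependence on that probability remains to be determined.

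## References

[1] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 1967.

[2] D. Avdiukhin and G. Yaroslavtsev. Escaping saddle points with compressed SGD. *NeurIPS*, 2021.

[3] P. Beneventano. On the trajectories of SGD without replacement. arXiv:2312.16143.

[4] S. Biswas et al. Mosaic Learning: A framework for decentralized learning with model fragmentation. arXiv:2602.04352.

[5] S. Biswas, A.-M. Kermarrec, A. Marouani, R. Pires, R. Sharma, and M. de Vos. Boosting asynchronous decentralized learning with model fragmentation. *WWW*, 2025.

[6] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Randomized gossip algorithms. *IEEE Trans. Inf. Theory*, 2006.

[7] Y. Bo and Y. Wang. Quantization avoids saddle points in distributed optimization. *PNAS*, 2024.

[8] H. Daneshmand, J. Kohler, A. Lucchi, and T. Hofmann. Escaping saddles with stochastic gradients. *ICML*, 2018.

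[9] M. de Vos, S. Farhadkhani, R. Guerraoui, A.-M. Kermarrec, R. Pires, and R. Sharma. Epidemic learning: Boosting decentralized learning with randomized communication. *NeurIPS*, 2023.

[10] S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[11] C. Fang, Z. Lin, and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.

[12] R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*, 2015.

[13] C. Hu, J. Jiang, and Z. Wang. Decentralized federated learning: A segmented gossip approach. arXiv:1908.07782.

[14] C. Jin, P. Netrapalli, R. Ge, S. Kakade, and M. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *J. ACM*, 2021.

[15] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.

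[16] J. Qiu, B. Ma, A. Milzarek, and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework. arXiv:2608.03001.

[17] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

[18] S. Vlaski and A. Sayed. Linear speedup in saddle-point escape for decentralized non-convex optimization. arXiv:1910.13852.

[19] W. Xian and H. Huang. Finding local minima efficiently in decentralized optimization. *NeurIPS*, 2023.

## A Table of notations

Below, $y\in\mathbb R^n$, and $U\in\mathbb R^{n\times d}$ has rows $u_i$ and average row $\bar u$.

| Notation | Description |
|---|---|
| $\operatorname{osc}(y)$, $\operatorname{var}(y)$ | $\max_iy_i-\min_iy_i$ and $\frac1n\sum_i(y_i-\bar y)^2$ |
| $\lVert U\rVert_*$ | $(\sum_a\lVert U[a]\rVert_\infty^2)^{1/2}$ |
| $\operatorname{osc}(U)$ | $(\sum_a\operatorname{osc}(U[a])^2)^{1/2}$ |
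| $N(U)$ | The norm $\lVert\bar u\rVert+\ell^2\operatorname{osc}(U)$ |
| $M_k$, $M_{t,s}$ | The map applying $W^{k,a}$ to each column $a$, and $M_{t-1}\cdots M_s$ |
| $V_k$ | $\frac1n\sum_i\lVert x_i^k-\bar x^k\rVert^2$ |
| $\lambda_0$, $\tau$, $\theta$ | $\sqrt{\rho\varepsilon}$, $25\ell$ and $1/(4n^2)$ |
| $\nu$, $D$ | $\eta L\sqrt n$ and $8\tau\sqrt n\,\eta\sigma$ |

## B Proof of Theorem 1

We first study the routing (Lem. 3–5). We then show that leaving a small ball decreases the loss (Lem. 6), and that negative curvature makes DivShare leave the ball (Lem. 7 and 8).

**Conventions.** The constants $c$ and $C$ do not depend on $C_0$, which we take large. The definitions give
$$\max_i\|u_i\|\le\|U\|_*\le\sqrt n\max_i\|u_i\|,\qquad\|U-\mathbf 1\bar u^\top\|_*\le\operatorname{osc}(U)\le2\|U\|_*,$$
and $\|U\|_*\le N(U)\le3\ell^2\|U\|_*$. The map $M_k$ fixes matrices with equal rows, and it increases neither $\|\cdot\|_*$ nor $\operatorname{osc}$. We write $\|\cdot\|_*$ and $\|\cdot\|_N$ for the induced operator norms as well.

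We have $\lambda_0\le L$, and for every $\lambda\in[\lambda_0,L]$ the step size satisfies
$$\frac{\eta\sigma^2}n\le\frac{\lambda^3}{\rho^2\ell^{14}},\qquad\eta L\sigma\le\frac{\lambda^2}{\rho\ell^{14}},\qquad n^3\eta L^2\le\frac\lambda{\ell^{14}},\qquad n^3\eta\sigma\le\frac\lambda{\rho\ell^{14}}.\tag{2}$$
In particular, $n^3\eta L\le\ell^{-14}$. Since $\Delta\ge\varepsilon^2/\lambda_0$, we also have $T_*\ge n^3L^2/\lambda_0^2$ and $1/(\eta\lambda_0)\le\ell^{14}T_*$. Hence
$$\max\{n,\ d,\ \ell,\ T,\ L/\lambda_0,\ 1/(\eta\lambda_0),\ \varepsilon/\gamma\}\le e^{\ell/100}.\tag{3}$$
Only rounds up to $2T$ are used. An event is *negligible* if it has probability at most $e^{-\ell/2}$. Our union bounds involve at most $CdT^3$ events of probability at most $2de^{-\ell}$ each, so their union is negligible.

We use the following consequence of the matrix Freedman inequality [17]. Let $\zeta_k$ be finitely many martingale differences with at most $d$ rows and $d$ columns, with $\|\zeta_k\|\le b$, and let $v>0$. Outside an event of probability $2de^{-\ell}$,
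$$\sum_k\mathbb E[\|\zeta_k\|^2\mid\text{past}]\le v\quad\Longrightarrow\quad\Big\|\sum_k\zeta_k\Big\|^2\le C(v\ell+b^2\ell^2).\tag{4}$$
If the bound on $\zeta_k$ holds only on an event determined before round $k$, we apply (4) after setting $\zeta_k=0$ outside that event.

**Lemma 3** (Mixing). *Let $W$ have the law of $W^{k,a}$, and let $P$ be a product of $\tau$ independent copies of $W$.*

*(i) For $y\in\mathbb R^n$, the average $\overline{Wy}$ has mean $\bar y$ and variance at most $\frac3{4n}\operatorname{var}(y)$. Moreover, $\mathbb E\operatorname{var}(Wy)\le\frac34\operatorname{var}(y)$.*

*(ii) The probability vector $\pi=\frac1nP^\top\mathbf 1$ satisfies $\mathbb E\pi_i=1/n$ and $\mathbb E\pi_i^2\le4/n^2$.*

*(iii) With probability at least $1-e^{-\ell}$, we have $\operatorname{osc}(Py)\le e^{-\ell}\operatorname{osc}(y)$ for all $y$.*

**Proof of Lemma 3.** (i) By symmetry, $\mathbb EW$ is doubly stochastic. A uniformly chosen node averages over a set of nodes that is uniform given its size $q$. Therefore
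$$\frac1n\mathbb E\|Wy-\bar y\mathbf 1\|^2\le\mathbb E[1/q]\operatorname{var}(y)\le\frac{1+e^{-J}}2\operatorname{var}(y)\le\frac34\operatorname{var}(y).$$
This bounds $\mathbb E\operatorname{var}(Wy)$. It also gives the bound on the variance of $\overline{Wy}$, because the rows of $W$ are independent.

(ii) We have $\pi_i=\overline{Pe_i}$ and $\operatorname{var}(e_i)\le1/n$. Applying (i) to each factor gives $\mathbb E\pi_i=1/n$ and $\mathbb E\pi_i^2\le n^{-2}(1+\sum_{t\ge1}(3/4)^t)$.

(iii) We have $\operatorname{osc}(Py)\le\operatorname{osc}(y)\sum_j\operatorname{osc}(Pe_j)$. Since $\operatorname{osc}^2\le2n\operatorname{var}$, the sum has mean at most $\sqrt2\,n(3/4)^{\tau/2}\le e^{-2\ell}$. Markov's inequality concludes. ∎

**Lemma 4** (Rerouting one parameter). *Let $W=W^{k,a}$, and obtain $W'$ from it by redrawing the labels of $a$ while keeping the variables $Z^k_{ijb}$. Let $\pi$ be as in Lem. 3 and independent of these variables and labels. Then, for every $y\in\mathbb R^n$,*
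$$\Pr\big(|\langle\pi,(W'-W)y\rangle|\ge\theta\operatorname{osc}(y)\big)\ge1/1536.$$

**Proof of Lemma 4.** We may assume that $\operatorname{osc}(y)>0$. Let $y_j$ be a largest entry and $y_{j'}$ a smallest one, and put $u=(W'-W)y$. Since $m\ge2$, the labels at both $j$ and $j'$ change with probability at least $1/4$. Condition on such old and new labels, and on $\pi$.

The $u_i$ are now independent, since different rows use different variables $Z$. They are also symmetric, since exchanging the variables attached to the old and new labels in row $i$ changes the sign of $u_i$.

Let $i\notin\{j,j'\}$. Fix all variables of row $i$ except the two that decide whether $W$ delivers from $j$ and from $j'$. This fixes $(W'y)_i$. The outcomes "only $j$" and "only $j'$" each have probability $p(1-p)\ge1/(2n)$. The resulting values of $(Wy)_i$ differ by at least $\operatorname{osc}(y)/n$. Hence
$$\Pr\big(|u_i|\ge\operatorname{osc}(y)/(2n)\big)\ge1/(2n).$$

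Let $Q$ count the nodes $i\notin\{j,j'\}$ with $\pi_i\ge1/(2n)$. Then $\max_i|\pi_iu_i|\ge\theta\operatorname{osc}(y)$ with probability at least $1-e^{-Q/(2n)}\ge Q/(4n)$. By Lévy's inequality for independent symmetric variables, $|\sum_i\pi_iu_i|$ reaches the same threshold with at least half this probability.

Finally, Lem. 3(ii) and the Paley–Zygmund inequality give $\mathbb EQ\ge(n-2)/16\ge n/48$. The total probability is at least $\frac14\cdot\frac12\cdot\frac1{192}$. ∎

Call a window of $\tau$ consecutive rounds *contracting* if the inequality of Lem. 3(iii) holds for the product of every parameter's matrices. Write the motion of the average as
$$\bar x^{k+1}=\bar x^k-\frac\eta n\sum_i\nabla f_i(x_i^k)+\omega_k.\tag{5}$$
By Lem. 3(i), the $\omega_k$ are martingale differences.

**Lemma 5** (Disagreement).

*(i) Suppose that $\operatorname{osc}(X^s)\le D$ and that all windows starting after round $s$ are contracting. Then $\operatorname{osc}(X^k),\operatorname{osc}(Y^k)\le3D$ for $k\ge s$.*

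*(ii) If $\operatorname{osc}(X^k)\le D$, then $\|\omega_k\|\le CD$ and $\mathbb E[\|\omega_k\|^2\mid\text{past}]\le C(\eta^2\sigma^2+V_k)/n$.*

*(iii) Outside a negligible event, $\operatorname{osc}(X^k)\le D$ for all $k$, and every interval $I$ of rounds satisfies*
$$\sum_{k\in I}V_k\le C\eta^2\sigma^2(|I|+n^2\ell^5).\tag{6}$$

**Proof of Lemma 5.** By (2), $3D\le\sigma/L$. While $\operatorname{osc}(X^k)\le3D$, all stochastic gradients are thus within $2\sigma$ of $\nabla F(\bar x^k)$. A local step then adds at most $4\sqrt n\eta\sigma=D/(2\tau)$ to the oscillation, and
$$\operatorname{osc}(X^t)\le\operatorname{osc}(M_{t,s}X^s)+(t-s)D/(2\tau).$$
In the setting of (i), this gives $\operatorname{osc}(X^t)\le2D$ for $t\le s+\tau+1$. Applying it to the last $\tau$ rounds extends the bound to all $t$ by induction, which proves (i). From equal initial models, the same induction gives the bound $D$ whenever all windows are contracting.

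For (ii), the sampling part of $\omega_k$ has norm at most $2\eta\sigma$ and second moment at most $\eta^2\sigma^2/n$. The routing part has norm at most $\operatorname{osc}(Y^k)$. By Lem. 3(i), its second moment is at most $(\sqrt{V_k}+2\eta\sigma)^2/n$.

For (6), Lem. 3(i) gives
$$\mathbb E[V_{k+1}\mid\text{past}]\le\tfrac34(\sqrt{V_k}+2\eta\sigma)^2\le\tfrac45V_k+48\eta^2\sigma^2.$$
We sum over $I$ and apply (4) to the differences $V_{k+1}-\mathbb E[V_{k+1}\mid\text{past}]$, which are bounded by $9D^2$. This yields $\sum_IV_k\le C\eta^2\sigma^2|I|+CD^2(\sqrt{|I|\ell}+\ell)$. Since $D^2=Cn\ell^2\eta^2\sigma^2$, the AM–GM inequality gives (6). ∎

**Epochs.** We cut time into consecutive epochs, and inside an epoch we number the rounds from $0$. At its start, set
$$z=\bar x^0,\qquad H=\nabla^2F(z),\qquad\lambda=\max\{\lambda_0,-\lambda_{\min}(H)\},$$
$$B=\Big\lfloor\frac1{\eta\lambda}\Big\rfloor,\qquad R=\frac\lambda{\rho\ell^4},\qquad h=\frac{\lambda R^2}\ell.$$
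The epoch *escapes* if $\|\bar x^k-z\|>R$ for some $k\le\ell B+1$, and it then ends at the first such $k$. Otherwise it ends at time $\ell B+1$. Note that $\|(I-\eta H)^j\|\le e$ for $j\le B$. By (2), $D\le CR/\ell^9$ and $B\ge n^2\ell^5$.

**Lemma 6** (Descent). *Outside a negligible event, the following holds for all epochs that start before round $T$. An escaping epoch decreases $F(\bar x)$ by at least $ch$. Any other epoch increases it by at most $Ch/\ell^2$.*

**Proof of Lemma 6.** Put $x_k=\bar x^k-z$, $g=\nabla F(z)$ and $q(x)=\langle g,x\rangle+\frac12x^\top Hx$. Before the epoch ends, (5) reads
$$x_{k+1}=x_k-\eta\nabla q(x_k)-\eta e_k+\omega_k,\qquad\|e_k\|\le\rho R^2+L\sqrt{V_k}.\tag{7}$$

*Deviation from gradient descent.* Consider rounds $s,\dots,s+t-1$ of the epoch, with $1\le t\le B$. The point $x_{s+t}$ differs from the result of $t$ exact gradient steps on $q$ from $x_s$ by
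$$w=\sum_{j<t}(I-\eta H)^j(\omega_{s+t-1-j}-\eta e_{s+t-1-j}).$$
Let $K=\lambda I+H_+$, where $H_+$ is the positive part of $H$. Since $u(1-u)^{2j}\le1/(2j+1)$ on $[0,1]$, we have for $j<B$
$$\|K^{1/2}(I-\eta H)^j\|^2\le\alpha_j:=C\min\Big\{L,\frac1{\eta(j+1)}\Big\}.$$
The $\alpha_j$ are nonincreasing, and $\sum_{j<B}\alpha_j\le C\ell/\eta$. Summation by parts and (6) give
$$\sum_{j<t}\alpha_jV_{s+t-1-j}\le C\eta^2\sigma^2(\ell/\eta+Ln^2\ell^5)\le C\ell\eta\sigma^2.$$
We bound the $\omega$ terms of $w$ by (4), conditionally on the start of the epoch, and the $\sqrt{V_k}$ terms by Cauchy–Schwarz. With (2), we obtain
$$w^\top Kw\le C\Big(\frac{\ell^2\eta\sigma^2}n+\ell^2LD^2+\frac{\ell(\eta L\sigma)^2}\lambda+\frac{\rho^2R^4}\lambda\Big)\le\frac{C\lambda R^2}{\ell^4}.\tag{8}$$
A union bound makes (8) hold for all epochs and all $s,t$. In particular, $\|w\|\le CR/\ell^2$.

*Progress over $t$ rounds.* Let $g_j=(I-\eta H)^j\nabla q(x_s)$ and $\mathcal E=\eta\sum_{j<t}\|g_j\|^2$. The exact steps decrease $q$ by at least $\mathcal E/2$. Moreover, $\eta t\|g_t\|^2\le e^2\mathcal E$ and $\|x_{s+t}-x_s\|^2\le2\eta t\mathcal E+2\|w\|^2$. Hence
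$$q(x_{s+t})-q(x_s)\le-\frac{\mathcal E}2+\|g_t\|\|w\|+\frac{w^\top Hw}2\le-\frac{\|x_{s+t}-x_s\|^2}{8\eta t}+\frac{CR^2}{\eta t\,\ell^4}.\tag{9}$$
The last step uses $\|g_t\|\|w\|\le\mathcal E/4+e^2\|w\|^2/(\eta t)$, then (8) and $\lambda\le1/(\eta t)$.

*Progress over the epoch.* Suppose first that $\eta\|g\|>2R$. Then $x_1=-\eta g+w$ with $\|w\|\le\eta\|g\|/20$, so the epoch escapes in one round. By $L$-smoothness, $F$ decreases by at least $\eta\|g\|^2/4\ge h$.

Otherwise, the final point $x_{\rm end}$ has norm at most $5R$. Thus $q(x_{\rm end})$ equals the change in $F$ up to $C\rho R^3=Ch/\ell^3$. Split the epoch into the fewest pieces of length at most $B$, as evenly as possible. There are at most $\ell+1$ pieces, with lengths in $[t/2,t]$ for some $t\le B$. Summing (9) and using Cauchy–Schwarz gives
$$q(x_{\rm end})\le\frac1{\eta t}\Big(-\frac{\|x_{\rm end}\|^2}{16\ell}+\frac{CR^2}{\ell^3}\Big).$$
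If the epoch escapes, the right side is at most $-h/32$. If not, then $t\ge B/2$ and it is at most $Ch/\ell^2$. ∎

We next study how differences between runs evolve. Condition on the start of an epoch. An *admissible system* is a recursion
$$U^{k+1}=M_k(U^k-\eta\mathcal H_kU^k),\qquad1\le k\le\ell B,$$
in which $\mathcal H_k$ multiplies row $i$ by a matrix $H_{k,i}$ of norm at most $L$. These matrices must be determined by the past and the samples of round $k$. Their average $\bar H_k$ must satisfy $\|\mathbb E[\bar H_k\mid\text{past}]-H\|\le2\rho R$.

Let $\Phi_{t,s}$ be the linear map from $U^s$ to $U^t$. Let $A=(I-\eta H)^B$, and define $\mathcal AU=\mathbf 1(A\bar u)^\top$.

**Lemma 7** (Linearized dynamics). *Consider at most $d+1$ admissible systems. Outside a negligible event, all windows in rounds $1,\dots,\ell B$ are contracting, and each system satisfies*
$$\|\Phi_{t,s}\|_*\le16\quad(0\le t-s\le B),\qquad\|\Phi_{s+B,s}-\mathcal A\|_N\le\kappa:=C/\ell^2.$$

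**Proof of Lemma 7.** The claim on windows follows from Lem. 3(iii). Since $\|\eta\mathcal H_k\|_*\le\nu$, we have for $t-s\le\tau$
$$\|\Phi_{t,s}-M_{t,s}\|_*\le(1+\nu)^\tau-1\le2\nu\tau.\tag{10}$$
By (2) and (3), $e^{-\ell}\le\nu\tau\le C\ell^{-13}$. A contracting window therefore gives
$$\operatorname{osc}(\Phi_{s+\tau,s}U)\le6\nu\tau\|U\|_*.\tag{11}$$

*Inputs with equal rows.* Fix $s$ and let $U^k=\Phi_{k,s}(\mathbf 1u^\top)$ with $\|u\|=1$. Suppose that, up to time $k$, all completed windows are contracting and $\|U^j\|_*\le4$ for all such $u$ and all $s\le j\le k$. This event is determined before round $k$. On it, (10) and (11) give $\operatorname{osc}(U^k)\le24\nu\tau$.

Write $\bar u^{k+1}=(I-\eta H)\bar u^k+b_k+\zeta_k$, where
$$b_k=-\eta\big(\mathbb E[\bar H_k\mid\text{past}]-H\big)\bar u^k-\frac\eta n\sum_iH_{k,i}(u_i^k-\bar u^k).$$
Then $\|b_k\|\le C\eta(\rho R+L\nu\tau)$. The term $\zeta_k$ is the sum of $-\eta(\bar H_k-\mathbb E[\bar H_k\mid\text{past}])\bar u^k$ and the change in the average caused by $M_k$. It has conditional mean zero and norm at most $C\nu\tau$.

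Since $\zeta_k$ is linear in $u$, we view it as a $d\times d$ matrix and apply (4) to $\sum_k(I-\eta H)^{t-1-k}\zeta_k$. As long as the supposition holds before time $t\le s+B$, we obtain for all unit $u$ at once
$$\big\|U^t-\mathbf 1\big((I-\eta H)^{t-s}u\big)^\top\big\|_*\le C\Big(\frac{\rho R+L\nu\tau}\lambda+\nu\tau\sqrt{B\ell}\Big)\le\frac C{\ell^4}.\tag{12}$$
The last step uses (2). As $e+C/\ell^4\le4$, the supposition propagates by induction, and (12) holds for all $t\le s+B$. We take a union bound over $s$, $t$ and the systems.

*General inputs.* Let $\Gamma=\max_{t-s\le B}\|\Phi_{t,s}\|_*$ and $\|U\|_*=1$. During the first $\tau$ rounds, the norm stays below $2$. By (11), the image after $\tau$ rounds is a matrix with equal rows of norm at most $2$, plus a matrix of norm at most $1/2$. Thus $\Gamma\le8+\Gamma/2$, so $\Gamma\le16$.

Finally, split any $U$ as $\mathbf 1\bar u^\top+(U-\mathbf 1\bar u^\top)$. By (12), and by (11) for the last $\tau$ rounds,
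$$\|\Phi_{s+B,s}U-\mathcal AU\|_*\le C\ell^{-4}\|\bar u\|+16\operatorname{osc}(U),\qquad\operatorname{osc}(\Phi_{s+B,s}U)\le96\nu\tau\|U\|_*.$$
Together, these give $N(\Phi_{s+B,s}U-\mathcal AU)\le C\ell^{-2}N(U)$. ∎

**Lemma 8** (Escape). *Conditionally on the past, an epoch with $\lambda>\lambda_0$ and $\operatorname{osc}(X^0)\le D$ escapes with probability at least $c$.*

**Proof of Lemma 8.** Let $v$ be a unit vector with $Hv=-\lambda v$. Then $Av=\mu v$, where
$$\mu=(1+\eta\lambda)^B=\|\mathcal A\|_N\in[2.5,e].$$

*Coupling.* For each parameter $a$, define *run $a$* by redrawing the labels of $a$ in round $0$ and keeping all other randomness. It has the same law as the original run. Call a run *trapped* if its average stays within $R$ of $z$ up to time $\ell B+1$.

Let $o_a=\operatorname{osc}(Y^0[a])$, so that $\sum_ao_a^2\le9D^2$. At time $1$, run $a$ differs from the original run by $u^ae_a^\top$, where $u^a=(W'-W^{0,a})Y^0[a]$ and $\|u^a\|_\infty\le o_a$. Put
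$$\phi_a=\tfrac1n\mathbf 1^\top W^{\tau,a}\cdots W^{1,a}u^a,$$
and call $a$ *active* if $o_a\ge\eta\gamma$ and $|\phi_a|\ge\theta o_a$.

Fix the samples of all nodes except the one that Assumption 3 provides for $a$. With probability at least $1/2$, that node's entry of $Y^0[a]$ is at least $\eta\gamma$ away from a given other entry. By Lem. 4,
$$\Pr(a\text{ is active})\ge1/3072.\tag{13}$$

We apply Lem. 7 to $d+1$ systems. The *tangent system* uses the matrices $\nabla^2f_i(x_i^k,\xi_i^k)$ of the original run. The $a$th *secant system* uses the mean of $\nabla^2f_i(\cdot,\xi_i^k)$ along the segment between node $i$'s models in the original run and in run $a$. In any round in which a model involved is farther than $2R$ from $z$, a system uses $H$ instead. All these systems are admissible.

We work on the event of Lem. 7. By Lem. 5(i), all models of a trapped run stay within $2R$ of $z$. Let $S$ be the set of active $a$ for which both the original run and run $a$ are trapped. We claim that
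$$\sum_{a\in S}v_a^2\le C/\ell.\tag{14}$$
We may assume that $S$ is not empty.

*Step 1: trapped runs separate slowly.* Fix $a\in S$, and let $\delta_j$ be the difference between the two runs at time $1+jB$. This difference follows the secant system exactly, so $N(\delta_{j+1}-\mathcal A\delta_j)\le\kappa N(\delta_j)$.

Since $A$ is symmetric, $N(\mathcal AU)^2\le N(U)N(\mathcal A^2U)$ for all $U$. Let $r_j=N(\delta_{j+1})/N(\delta_j)$, which is at most $3$. If $r_j\ge1$, then
$$r_jr_{j+1}\ge\frac{N(\mathcal A^2\delta_j)}{N(\delta_j)}-C\kappa\ge(r_j-\kappa)^2-C\kappa,$$
and hence $r_{j+1}\ge r_j-C\kappa$. We deduce that
$$N(\delta_j)\le1.5^jN(\delta_0)\qquad\text{for all }j\le\ell.\tag{15}$$
Indeed, at the first violation the last ratio exceeds $1.5$. As $\ell\kappa\le C/\ell$, all later ratios exceed $1.4$. Then $N(\delta_\ell)\ge1.4^\ell N(\delta_0)\ge1.4^\ell\theta\eta\gamma$, because $N(\delta_0)\ge\|u^a\|_\infty\ge|\phi_a|$. But both runs are trapped, so $N(\delta_\ell)\le2R+6\ell^2D\le3R$. This contradicts (3), which gives $R/(\theta\eta\gamma)\le4e^{\ell/20}$.

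*Step 2: one linear map serves all parameters.* From now on, $\Phi_{t,s}$ refers to the tangent system, and $\Phi=\Phi_{1+\ell B,1}$. This map does not depend on $a$.

By Assumption 1, the difference $\delta$ between the runs follows the tangent system up to an error of $*$-norm at most $\eta\sqrt n\rho\|\delta\|_*^2$ per round. Between times $1+jB$ and $1+(j+1)B$, Lem. 7 and (15) give $\|\delta\|_*\le16\cdot1.5^jN(\delta_0)$. An error of unit $*$-norm made in this block has $N$-norm at most $C\ell^2\mu^{\ell-j}$ at the end. Therefore
$$N(\Phi\delta_0)\le1.5^\ell N(\delta_0)+C\ell^2B\eta\sqrt n\,\rho\,N(\delta_0)^2\sum_{j<\ell}\mu^{\ell-j}\,2.25^j.$$
Since $\mu\ge2.5$, the sum is at most $C\mu^\ell$. With $N(\delta_0)\le3\ell^2o_a$, we get
$$\mu^{-\ell}N\big(\Phi(u^ae_a^\top)\big)\le Co_a\big(\ell^2\,0.6^\ell+\ell^6\sqrt n\,\rho\,o_a/\lambda\big).\tag{16}$$

*Step 3: combining the parameters.* Let $U=\sum_{a\in S}(v_a/\phi_a)\,u^ae_a^\top$. By (16), Cauchy–Schwarz, (2) and (3),
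$$\mu^{-\ell}N(\Phi U)\le\frac C\theta\big(\ell^2\,0.6^\ell\sqrt d+\ell^6\sqrt n\,\rho D/\lambda\big)\le C\ell^{-7}.\tag{17}$$

Let $v_S$ be $v$ with its entries outside $S$ set to zero. We have $\|U\|_*\le1/\theta$. By the definition of $\phi_a$, the matrix $M_{1+\tau,1}U$ has average row exactly $v_S$, and its oscillation is at most $2e^{-\ell}/\theta$. With (10), this gives
$$\|\Phi_{1+\tau,1}(U-\mathbf 1v_S^\top)\|_*\le6\nu\tau/\theta\le C\ell^{-13}.$$
Hence $N(\Phi(U-\mathbf 1v_S^\top))\le C\ell^{-11}\mu^\ell$. Also, $\|\Phi-\mathcal A^\ell\|_N\le(\mu+\kappa)^\ell-\mu^\ell\le C\mu^\ell/\ell$. These are operator bounds, so they apply although $S$ depends on the whole epoch. Together with (17),
$$\mu^\ell\|v_S\|^2=\langle v,A^\ell v_S\rangle\le N\big(\mathcal A^\ell(\mathbf 1v_S^\top)\big)\le C\mu^\ell/\ell,$$
which proves (14).

*Conclusion.* If $a$ is active and not in $S$, then the original run or run $a$ is not trapped. Each of these two events has the probability $p_{\rm esc}$ that the epoch escapes. Averaging (13) with the weights $v_a^2$ gives
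$$1/3072\le2p_{\rm esc}+C/\ell+e^{-\ell/2}.$$
For large $C_0$, this yields $p_{\rm esc}\ge10^{-4}$. ∎

**Proof of Theorem 1.** Consider the epochs that start before round $T$. Call a non-escaping epoch *good* if $\lambda=\lambda_0$, and *stalled* otherwise. Let $\Sigma_{\rm e}$, $\Sigma_{\rm s}$ and $\Sigma_{\rm g}$ be the sums of $h$ over the escaping, stalled and good epochs.

*Most rounds lie in good epochs.* Let $h_0=\lambda_0^3/(\rho^2\ell^9)$ and $\Theta=Th_0/(\ell B_0+1)$. Then $h_0\le\Delta$, and the choice of $T$ gives $\Theta\ge\ell\Delta/2$. Good epochs have length $\ell B_0+1$, so $\Sigma_{\rm g}\le2\Theta$.

Each of the three sums is at most $Th_0(L/\lambda_0)^3$. By (3), a negligible event contributes at most $h_0$ to its mean. Summing Lem. 6 over the epochs, and using Lem. 8 with Lem. 5(iii), we obtain
$$\mathbb E\Sigma_{\rm e}\le C\Delta+C\ell^{-2}(\mathbb E\Sigma_{\rm s}+\Theta),\qquad\mathbb E\Sigma_{\rm s}\le C\,\mathbb E\Sigma_{\rm e}+h_0.$$
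Hence $\mathbb E[\Sigma_{\rm e}+\Sigma_{\rm s}]\le C\Theta/\ell$.

Every epoch has $h\ge h_0$ and length at most $\ell B_0+1$. The escaping and stalled epochs therefore have expected total length at most $CT/\ell$. The last $B_0$ rounds of the good epochs account for at most $2T/\ell$ further rounds. So the window $s,\dots,s+B_0$ lies in a good epoch with probability at least $1-C/\ell$.

*A window in a good epoch gives an $\varepsilon$-SOSP.* Outside a negligible event, (4) and Lem. 5 show that every window of $B_0$ rounds satisfies
$$\frac1{B_0}\sum_kV_k\le C\eta^2\sigma^2,\qquad\Big\|\sum_k\omega_k\Big\|^2\le C\Big(\frac{\ell\eta^2\sigma^2B_0}n+\ell^2D^2\Big)\le R^2,$$
where $R=\lambda_0/(\rho\ell^4)$. Let $\hat x$ be the mean of $\bar x^k$ over a window in a good epoch. Since $\nabla q$ is affine, summing (7) gives
$$\|\nabla F(\hat x)\|\le\frac{3R}{\eta B_0}+2\rho R^2+CL\eta\sigma\le\frac{C\varepsilon}{\ell^4}.$$

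Let $\hat x_i$ be the mean of $x_i^k$ over the same window. By Jensen's inequality, $\frac1n\sum_i\|\hat x_i-\hat x\|^2\le C\eta^2\sigma^2$. All but a fraction $C/\ell^2$ of the nodes thus satisfy $\|\hat x_i-\hat x\|\le\ell\eta\sigma$. For these nodes, (2) gives $\|\nabla F(\hat x_i)\|\le\varepsilon$ and $\|\hat x_i-z\|\le2R$. It follows that
$$\lambda_{\min}(\nabla^2F(\hat x_i))\ge-\lambda_0-2\rho R\ge-2\sqrt{\rho\varepsilon}.$$
The total failure probability is at most $C/\ell\le0.01$. ∎

## C Proof of Theorem 2

**No point with $|s_r|\le1$ is an $\varepsilon$-SOSP.** Let $j$ be the first index with $|s_j|<2$. Either $j=1$ or $\psi(s_{j-1})=0$, so
$$\partial_jG=-s_j+3\psi'(s_j)\chi(s_{j+1}),$$
where the last term is absent for $j=r$. The two terms never have opposite signs. If $|s_j|>1$, then $\|\nabla F\|>1>\varepsilon$. Otherwise $\partial_j^2G=-1$, so $\lambda_{\min}(\nabla^2F)\le-1<-2\sqrt{\rho\varepsilon}$. The set $\{|s_r|\le1\}$ is convex, so it suffices to show that all models stay in it.

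**Part (a).** The noise cancels within each pair, so a local step maps $s$ to $s-2\eta\nabla G(s)$. Aggregation replaces $s_j$ by a convex combination of its values at the nodes. Let $S_j^k=\max_i|s_j(x_i^k)|$, and let $t_j\in[1,\infty]$ be the first round with $S_j^k>1$.

Let $j\ge2$ and $k<t_j$. Then $\psi'(s_j)=0$ at every node, and the local step multiplies $s_j$ by a factor in $[1-4\eta,1+2\eta]$. If also $k<t_{j-1}$, this factor is $1-4\eta\in[0,1]$. Hence $t_j\ge t_{j-1}$, and for finite $k$ with $t_{j-1}\le k\le t_j$,
$$S_j^k\le(1-4\eta)^{t_{j-1}}(1+2\eta)^{k-t_{j-1}}\le e^{2\eta(k-3t_{j-1})}.$$
Therefore $t_j\ge3t_{j-1}$, and $t_r\ge3^{r-1}$.

**Part (b).** Since $\eta L\le\beta/2$, we have
$$\sqrt{V_{k+1}}\le(1-\beta)\big((1+\eta L)\sqrt{V_k}+\eta\big)\le(1-\beta/2)\sqrt{V_k}+\eta.$$
Thus $\sqrt{V_k}\le2\eta/\beta$ for all $k$. Suppose that $s(\bar x^k)=0$, as is the case for $k=0$. Then $|s_j(x_i^k)|\le\sqrt{2nV_k}\le1$ for all $i$ and $j$. On the cube $[-1,1]^r$, the map $\nabla G$ is linear, so its average over the nodes is $\nabla G(0)=0$. Doubly stochastic aggregation preserves the average, so $s(\bar x^{k+1})=0$. By induction, every model satisfies $|s_r|\le1$ in every round. ∎
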